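# Influence in Square-Root Many Queries: The Link-Server Complexity of Contagion

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how much of an $n$-node network must be read to estimate the influence of a seed set in the independent cascade model. We work in the link-server model, where a query returns the weighted in- and out-edges of one node. The answer is governed by the *average* influence $\bar h$ of a node. For every directed network and every horizon $t$, we obtain relative error $\epsilon$ with probability $9/10$ using

$$O\Big(\epsilon^{-1}\sqrt{n\bar h\cdot\min\{t,\ \epsilon^{-2}+\log n\}}\Big)$$

expected queries, without knowing $\bar h$. For networks with $\bar h\le\sigma$, we prove a lower bound of $\Omega(\min\{n,\ \epsilon^{-1}\sqrt{n\sigma\min\{t,\epsilon^{-2}\}}\})$, provided that $\sigma\ge2$, $t\ge8$, and $\epsilon$ lies between $4n^{-1/8}$ and a small constant. In this range the bounds agree up to a factor $O(\sqrt{\log n})$, and up to a constant if $\epsilon^{-2}\ge\min\{t,\log n\}$.

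## 1. INTRODUCTION

Most online cascades are tiny, and a few are enormous [6]. This makes influence hard to estimate. A seed may owe much of its expected spread to an event that almost no simulation observes, and the nodes responsible may be anywhere in a network too large to read.

**Reading a network through a link server.** Lucier, Oren and Singer [13] studied this difficulty in the independent cascade model [11], with the network stored on a server that returns one neighborhood per query. Their algorithm InfEst visits $\tilde O(n/\epsilon^2)$ nodes, and they proved that $\Omega(\sqrt n)$ queries are necessary.

Over all networks, the gap closes for a simple reason: it takes $\Omega(n)$ queries to decide whether a long path of weight-one edges is broken near its middle. On such a path, however, a typical node infects a constant fraction of the network. The hard instance of [13] is very different, since its average influence is at most 3. This suggests the following question.

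*If the average cascade is small, can the influence of every seed set be estimated from a small part of the network?*

An assumption on the average is weak. It allows hubs that infect most of the network, and seeds that reach those hubs with probability $1/n$.

**Main Results.** The answer is yes. Let $\bar h$ be the average influence of a single node within $t$ steps. We give an algorithm that is correct on every network and makes

$$O\Big(\epsilon^{-1}\sqrt{n\bar h\cdot\min\{t,\ \epsilon^{-2}+\log n\}}\Big)$$

queries in expectation, in $O(t\log n)$ parallel rounds (Theorem 6). For constant $\epsilon$ and $\bar h$, this is $O(\sqrt n)$ at any constant horizon and $O(\sqrt{n\log n})$ with no limit on the horizon. So the lower bound of [13] is essentially tight for networks of bounded average influence.

The algorithm combines forward simulations from the seeds with reverse simulations from random nodes. Its variance falls with the *product* of the two sample sizes: up to a factor $t$, $N$ forward and $M$ reverse simulations obey the worst-case variance bound for $NM$ ordinary ones (Corollary 3). A second estimator removes the dependence on $t$.

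We also prove a lower bound that matches in all four parameters up to $O(\sqrt{\log n})$ (Theorem 8). It applies to networks with $\bar h\le\sigma$ when $\sigma\ge2$, $t\ge8$ and $4n^{-1/8}\le\epsilon\le1/8000$. In this range, and until the cost reaches $n$, accuracy costs a factor $\sqrt t/\epsilon$ for shallow cascades and $1/\epsilon^2$ for deep ones. The transition occurs at depth $t\approx\epsilon^{-2}$.

### 1.1 Related work

Nguyen et al. [14] removed logarithmic factors from the $\tilde O(n/\epsilon^2)$ bound of [13]. Reverse sampling, as used by Borgs et al. [2], estimates an influence of value $h$ with $O(n\bar h/(\epsilon^2h))$ node visits. Neither bound is sublinear when $h$ is constant.

Sadeh, Cohen and Kaplan [16] bounded the variance of a forward simulation by $t\,h\,h_{\max}$, where $h_{\max}$ is the largest influence of a node. This gives a sublinear algorithm when *every* node has small influence, and it can beat ours on such networks. One hub, however, can make $h_{\max}=\Theta(n)$ while $\bar h=O(1)$. Recent algorithms for influence maximization [17, 19] and two-terminal reliability [5] address running time with the whole network as input. We know of no earlier sublinear bound in terms of $\bar h$.

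The closest results concern random walks. Bidirectional estimators give square-root savings for Markov chain probabilities [1] and for PageRank [4, 12, 18], and we take the idea of balancing forward and reverse work from them. Their analyses rest on a linear recurrence for walk probabilities. Infection probabilities obey no such recurrence, because overlapping paths must not be counted twice.

Several of our tools are borrowed. Our first estimator is a martingale control variate in the sense of Henderson and Glynn [8], with the same form as the doubly robust estimator of Jiang and Li [9]. Our second stops a simulation at an importance threshold, as in splitting [10]. Splicing two random inputs along an exploration appears in [15]. Our lower bound uses critical branching, as does the variance example in [16].

## 2. PRELIMINARIES

**The Independent Cascade model.** A network is a simple directed graph $G=(V,E,\mathbf w)$ with $n\ge2$ nodes and weights $w_e\in(0,1]$. Each edge $e$ is *live* independently with probability $w_e$, and $\omega_e$ denotes the indicator of this event.

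Fix a horizon $1\le t\le n$, where $t=n$ means no limit. For a nonempty seed set $S$, the infected set $C=C(\omega)$ consists of the nodes reachable from $S$ by live paths of at most $t$ edges. We write

$$h=h(S)=\mathbb E|C|,\qquad \bar h=\frac1n\sum_{v\in V}h(\{v\}).$$

An *$\epsilon$-estimate* is a number within $\epsilon h$ of $h$, where $0<\epsilon<1$.

**The query model.** The algorithm knows $V$, $S$, $t$ and $\epsilon$. A query on $v$ returns the edges entering and leaving $v$, with their weights. Answers are remembered, so no algorithm needs more than $n$ queries.

**Simulations.** A *forward simulation* is a breadth-first search from $S$ to depth $t$. It examines the out-edges of each infected node of depth less than $t$ in a fixed order, drawing $\omega_e$ when it examines $e$. Its *size* is $|C|$. A *state* $x$ is the list of outcomes drawn so far. If $x$ is not final, it determines the next edge, and we write $x^1$ and $x^0$ for the states that follow when that edge is live or dead. Put

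$$H(x)=\mathbb E\big[|C|\ \big|\ x\big].$$

Then $H=h$ at the initial state $\varnothing$, and $H=|C|$ at a final state.

A *reverse simulation* $B=(r,\omega')$ picks a uniform root $r$ and an independent set of live edges $\omega'$. It searches backward from $r$ to depth $t$, and records the live in-edges of every node of depth less than $t$. Its size is the number of nodes reached. Summing over pairs of nodes shows that the expected size is $\bar h$.

A simulation of either kind makes at most as many queries as its size.

## 3. PAIRED SAMPLING METHODS

Neither direction of search suffices alone. Let $n=2k+1$ and $t\ge2$, and give a seed $u$ edges of weight $1/k$ to $v_1,\dots,v_k$. Either there are no other edges, or one unknown $v_i$ has weight-one edges to the remaining $k$ nodes. The influence of $u$ is 2 or 3, and $\bar h\le2$. An algorithm that sees only out-edges must find $v_i$, which takes $\Omega(n)$ queries. Likewise, an algorithm that sees only in-edges needs $\Omega(n)$ queries to decide whether the seed has a weight-one edge in an otherwise empty network.

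In the first example, a few reverse simulations reveal that $v_i$ is valuable. A forward simulation that examines $(u,v_i)$ can then be credited with the expected value of that edge, whatever the outcome of its coin. In general, the value of an edge depends on everything the cascade has done so far. We begin by showing that reverse simulations can price it in every state.

### 3.1 Splicing two simulations

For a state $x$ and a reverse simulation $B=(r,\omega')$, the *hybrid* is the configuration that agrees with $x$ on examined edges and with $\omega'$ on all others. Let $\varphi(x,B)$ be the indicator that $r$ is infected in the hybrid.

**Lemma 1.** *For every state $x$, we have $n\,\mathbb E_B\,\varphi(x,B)=H(x)$. If $x$ is not final, then $\varphi(x^1,B)\ge\varphi(x^0,B)$. Moreover, $\varphi(x,B)$ can be computed from $x$ and the record of $B$ with no further queries.*

*Proof.* The hybrid has the law of $\omega$ conditioned on $x$, and $r$ is uniform. This gives the first claim. The hybrids of $x^1$ and $x^0$ differ in one edge, which is live in the former. This gives the second.

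Let $F$ consist of the edges that $x$ found live, together with the edges recorded by $B$ that $x$ has not examined. Every edge of $F$ is live in the hybrid. We show that if the hybrid has a live path of at most $t$ edges from $S$ to $r$, then so does $F$.

Take a shortest such path, and let $v$ be its last node that is already infected in state $x$. Breadth-first search on the hybrid passes through $x$. Hence $x$ has found a shortest live path from $S$ to $v$, and this path lies in $F$.

The edges after $v$ are live and have heads that are uninfected in $x$, so they are unexamined. They therefore form a path of at most $t$ edges to $r$ that is live in $\omega'$, and $B$ recorded all of them. $\square$

An *index of order $M$* consists of $2M$ independent reverse simulations: a main list $B_1,\dots,B_M$ and a *pilot* list of the same length. Define

$$\hat H(x)=\frac nM\sum_{j=1}^M\varphi(x,B_j),$$

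and define $\tilde H(x)$ in the same way from the pilot. Since $0\le\varphi\le1$, Lemma 1 gives

$$\mathbb E\,\hat H(x)=H(x),\qquad \operatorname{Var}\hat H(x)\le \frac{nH(x)}M.\tag{1}$$

We use the index to give each forward simulation a *score*. Forward simulations are always drawn independently of the index.

### 3.2 A score for shallow cascades

Suppose that a forward simulation passes through states $x_0,x_1,\dots$ and examines edges $e_1,e_2,\dots$. Put $\xi_k=\omega_{e_k}-w_{e_k}$ and $\hat D(x)=\hat H(x^1)-\hat H(x^0)$. The *corrected score* is

$$Y=|C|-\sum_k\xi_k\,\hat D(x_{k-1}).\tag{2}$$

It subtracts the estimated gain or loss due to each coin.

**Lemma 2.** *The corrected score satisfies $\mathbb E[Y\mid\text{index}]=h$ and $\mathbb E(Y-h)^2\le tnh/M$.*

*Proof.* Let $D(x)=H(x^1)-H(x^0)$. If $e$ is the next edge at $x$, then $H(x)=w_eH(x^1)+(1-w_e)H(x^0)$. So $H(x_k)-H(x_{k-1})=\xi_kD(x_{k-1})$. Summing over $k$ and substituting into (2) gives

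$$Y-h=\sum_k\xi_k\big(D(x_{k-1})-\hat D(x_{k-1})\big).$$

Given the index, the summands are martingale differences. Thus $\mathbb E[Y\mid\text{index}]=h$, and the summands are orthogonal.

By Lemma 1, $M\hat D(x)/n$ is binomial with parameters $M$ and $D(x)/n$. Hence $\mathbb E(D(x)-\hat D(x))^2\le nD(x)/M$ for each fixed $x$. As the index is independent of the forward simulation,

$$\mathbb E(Y-h)^2\le\frac nM\,\mathbb E\sum_kw_{e_k}D(x_{k-1}).\tag{3}$$

Call $e$ *pivotal* for $v$ if $v$ is infected when $e$ is made live and uninfected when $e$ is made dead. This event does not depend on $\omega_e$. So, for the next edge $e$ at $x$,

$$w_eD(x)=\sum_v\mathbb P[e\text{ is live and pivotal for }v\mid x].$$

If $e$ is live and pivotal for $v$, then $v\in C$ and $e$ lies on every shortest live path from $S$ to $v$. No edge is examined twice. The expectation in (3) is therefore at most

$$\mathbb E\sum_{v\in C}\operatorname{dist}_\omega(S,v)\le th.\qquad\square$$

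Scores computed from a common index are conditionally independent, and all have conditional mean $h$. This yields the product bound.

**Corollary 3.** *The average of $N$ corrected scores, computed from one index of order $M$, has mean $h$ and variance at most $tnh/(NM)$.*

### 3.3 A score for deep cascades

The corrected score accumulates noise along the whole depth of a cascade. Our second score uses the main list only once per simulation, at the moment when the cascade first looks valuable. Set

$$\lambda=1000(\epsilon^{-2}+\ln n),\qquad \beta=\lambda n/M.$$

We first prevent the value from rising abruptly. Write each weight as $w_e=2^{-j}w'$, with $j\ge0$ an integer and $w'\in(1/2,1]$. To examine $e$, toss $j$ fair coins and then a coin of bias $w'$, stopping at the first tail. The edge is live if all coins are heads.

This adds intermediate states. Suppose that $y$ lies between $x$ and its successors, and that the remaining coins are all heads with probability $q$. We define

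$$\varphi(y,B)=q\,\varphi(x^1,B)+(1-q)\,\varphi(x^0,B).$$

The definitions of $H$, $\hat H$ and $\tilde H$ extend to these states, and (1) still holds.

Now $H$ is a martingale over the tosses, and *one toss at most doubles it*. Indeed, heads has probability at least $1/2$, and tails cannot increase $H$. An edge takes at most two tosses in expectation, so a simulation visits at most $2n^2$ states in expectation.

Let $\Lambda$ be the event that the simulation visits a state with $\tilde H\ge\beta$. On $\Lambda$, let $y^*$ be the first such state. Otherwise let $y^*$ be the final state. The *stopped score* is

$$Y=\begin{cases}\hat H(y^*)&\text{on }\Lambda,\\ |C|=H(y^*)&\text{otherwise.}\end{cases}\tag{4}$$

**Lemma 4.** *Let $M\le n$, let $Y$ be the stopped score, and put $\mu=\mathbb E[Y\mid\text{index}]$. Then*

$$\mathbb E(\mu-h)^2\le\frac{3h^2}\lambda\qquad\text{and}\qquad\mathbb E(Y-h)^2\le\frac{6\lambda nh}M.$$

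*Proof.* Given the pilot, $y^*$ is the state at a bounded stopping time. Hence

$$\mathbb E[H(y^*)\mid\text{pilot}]=h.\tag{5}$$

Say that the pilot *errs* at $y$ if either $H(y)\le\beta/2$ and $\tilde H(y)\ge\beta$, or $H(y)\ge2\beta$ and $\tilde H(y)<\beta$. The quantity $M\tilde H(y)/n$ is a sum of independent variables in $[0,1]$, and $M\beta/n=\lambda$. By Chernoff bounds, the pilot errs at a fixed state with probability at most $e^{-\lambda/6}\le n^{-5}$. So it errs at some visited state with probability at most $2n^{-3}\le n^{-2}$.

*The conditional mean.* If $\Lambda$ occurs and the pilot does not err, then $H(y^*)>\beta/2$. By (5) and Markov's inequality, $\mathbb P[\Lambda]\le2h/\beta+n^{-2}$. Since $h\ge1$, and $\Lambda$ is impossible when $\beta>n$, we get

$$\mathbb P[\Lambda]\le3h/\beta.\tag{6}$$

Fix the pilot. Put $p=\mathbb P[\Lambda\mid\text{pilot}]$, and let $\psi(B)$ be the expectation of $\varphi(y^*,B)\mathbf 1_\Lambda$ over the forward simulation. Then

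$$\mu=\mathbb E[H(y^*)\mathbf 1_{\Lambda^c}\mid\text{pilot}]+\frac nM\sum_{j=1}^M\psi(B_j).$$

By (1) and (5), $\mu$ has mean $h$ over the main list, and $\mathbb E_B\psi(B)\le h/n$. Also $0\le\psi(B)\le p$ for every $B$, so $\mathbb E_B\psi(B)^2\le ph/n$. Thus $\mu$ has variance at most $nhp/M$. Averaging over the pilot and using (6),

$$\mathbb E(\mu-h)^2\le\frac{3nh^2}{M\beta}=\frac{3h^2}\lambda.$$

*The second moment.* Suppose that the pilot errs at no visited state. If $y^*$ is the initial state, then $H(y^*)=h$. Otherwise the preceding state had $\tilde H<\beta$, and hence $H<2\beta$. The doubling property then gives $H(y^*)<4\beta$. Since $H\le n$ always, (5) implies

$$\mathbb E\,H(y^*)^2\le(h+4\beta)h+n^2\cdot n^{-2}.$$

Given the pilot and the forward simulation, $Y$ has mean $H(y^*)$ and variance at most $nH(y^*)/M$. Therefore

$$\mathbb E(Y-h)^2\le4\beta h+1+\frac{nh}M\le6\beta h,$$

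where we used $\beta\ge n/M\ge1$. $\square$

## 4. DISTRIBUTED ESTIMATION ON A BUDGET

The best sample sizes depend on $h$ and $\bar h$, and we know neither. We therefore budget by the total size of the simulations. Put

$$L=\min\{t,6\lambda\},\qquad A=10^5Ln/\epsilon^2.$$

Use the corrected score if $t\le6\lambda$, and the stopped score otherwise. In both cases, for $M\le n$, the score $Y$ and its conditional mean $\mu$ given the index satisfy

$$\mathbb E(\mu-h)^2\le0.003\,\epsilon^2h^2,\qquad \mathbb E\operatorname{Var}(Y\mid\text{index})\le Lnh/M.\tag{7}$$

### 4.1 Estimating from a given index

**ALGORITHM UseIndex:** Estimation from an index of order $M$

```
1  Q <- A/M
2  Run forward simulations in batches, so that their number goes
   1, 2, 4, ...  Abort as soon as their total size exceeds Q.
3  N <- number of simulations in the completed batches
4  If N >= 1, return the average of their N scores.
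5  Otherwise return the index's estimate at the initial state.
```

The value returned in line 5 is $\hat H(\varnothing)$. The algorithm makes at most $A/M$ queries.

**Lemma 5.** *Fix $M\le n$. On a random index of order $M$, UseIndex returns an $\epsilon$-estimate with probability at least $29/30$.*

*Proof.* Imagine an infinite sequence of complete forward simulations, and let $\bar Y_k$ be the average of the first $k$ scores. Let $N_0$ be the largest power of two not exceeding $Q/(100h)$, or 1 if there is none. In either case $N_0\ge Q/(200h)$.

Given the index, the averages $\bar Y_k$ form a reverse martingale. Doob's maximal inequality and (7) give

$$\mathbb P\Big[\sup_{k\ge N_0}|\bar Y_k-\mu|>\frac{\epsilon h}2\Big]\le\frac{4Ln}{MN_0\epsilon^2h}\le\frac{800Ln}{A\epsilon^2}=0.008.$$

By (7) again, $\mathbb P[|\mu-h|>\epsilon h/2]\le0.012$. Outside these two events, the output is an $\epsilon$-estimate whenever $N\ge N_0$.

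Suppose that $Q\ge100h$. The first $N_0$ simulations have expected total size at most $Q/100$, so $\mathbb P[N<N_0]\le0.01$.

Suppose instead that $Q<100h$. Then $N_0=1$, and $N<N_0$ means that we return $\hat H(\varnothing)$. By (1), this value fails to be an $\epsilon$-estimate with probability at most

$$\frac n{M\epsilon^2h}\le\frac{100n}{A\epsilon^2}\le0.001.$$

In both cases the total failure probability is at most $0.03$. $\square$

### 4.2 The algorithm

**ALGORITHM PairEst:** Influence estimation through a link server

```
1  If A > n^2, query every node and use plain Monte Carlo.
2  For M = 1, 2, 4, ... :
3      Draw a fresh index of order M. If its total size exceeds
       2A/M, abort it, declare stage M failed, and leave the loop.
4  Run UseIndex on the index of the last successful stage.
```

**Theorem 6.** *For every network, horizon $t$, nonempty seed set $S$ and $\epsilon\in(0,1)$, PairEst returns an $\epsilon$-estimate with probability at least $9/10$. It makes at most $n$ distinct queries, and*

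$$O\Big(\epsilon^{-1}\sqrt{n\bar h\cdot\min\{t,\ \epsilon^{-2}+\log n\}}\Big)$$

*queries in expectation. The queries can be issued in $O(t\log n)$ parallel rounds, and the expected running time is polynomial in the input size and $1/\epsilon$.*

*Proof.* The claimed bound is $O(\sqrt{A\bar h})$. If $A>n^2$, then $n$ queries are within this bound, and $O(n/\epsilon^2)$ local simulations give the estimate. So assume that $A\le n^2$. Stage 1 always succeeds, and every stage with $M>\sqrt A$ fails. Hence the selected stage has $M\le n$.

*Queries.* Let $\pi_M$ be the probability that stage $M$ fails if it is run. Markov's inequality gives $\pi_M\le\min\{1,M^2\bar h/A\}$. Stage $M$ makes at most $\min\{2M\bar h,\,2A/M\}$ queries in expectation. If it is selected, UseIndex makes at most $A/M$ more. This requires stage $2M$ to fail, so the expected additional cost is at most

$$\frac AM\,\pi_{2M}\le\min\{4M\bar h,\ A/M\}.$$

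Over powers of two, these bounds increase geometrically until $M$ is about $\sqrt{A/\bar h}$, and then decrease geometrically. Their sum is $O(\sqrt{A\bar h})$.

*Correctness.* The selected index is conditioned on being small, so Lemma 5 does not apply to it directly. Imagine that every stage draws its complete index and runs UseIndex, independently of the other stages. An error at a selected stage $M$ requires three independent events:

- stage $M$ produces a bad estimate;
- all earlier stages succeed;
- stage $2M$ fails.

By Lemma 5, the probability of an error is at most

$$\frac1{30}\sum_{i\ge0}\pi_{2^{i+1}}\prod_{0\le j<i}(1-\pi_{2^j}).$$

In each product, keep only those $j$ with the same parity as $i+1$. This can only increase the sum. The $i$th term becomes the probability that $2^{i+1}$ is the first failing stage among those whose exponent has that parity. For each parity these events are disjoint. So the sum is at most 2, and the error probability is at most $1/15$.

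*Rounds and time.* There are $O(\log n)$ stages and $O(\log n)$ forward batches. The simulations in one stage or batch do not interact, so they can advance together by one search level per round. We check the budget before each round. By Lemma 1, scores are computed afterwards by polynomially many graph searches, with no queries. $\square$

The theorem applies in particular to the weighted cascade rule $w_{uv}=1/\mathrm{indeg}(v)$ of [11].

**Corollary 7.** *If the weights entering each node sum to at most 1, then PairEst makes $O(t\sqrt n/\epsilon)$ expected queries. If they sum to at most $1-\gamma$ with $\gamma>0$, it makes $O(\epsilon^{-1}\sqrt{n(\epsilon^{-2}+\log n)/\gamma})$ expected queries at every horizon.*

*Proof.* The expected number of live paths of length $\ell$ ending at a given node is at most 1 in the first case, and at most $(1-\gamma)^\ell$ in the second. Thus $\bar h\le t+1$ and $\bar h\le1/\gamma$, respectively. $\square$

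## 5. THE COMPLEXITY OF ESTIMATION

We now show that the dependence on $\bar h$, $t$ and $\epsilon$ is necessary. As in [13], we hide bits in edges that can be seen only from their endpoints. We then arrange the bits so that the cascade is a critical branching process. Over $\tau$ layers, this process amplifies a bias of order $\epsilon/\tau$ into a relative change of order $\epsilon$ in the influence.

**Theorem 8.** *Let $8\le t\le n$, $\sigma\ge2$ and $0<\epsilon\le1/8000$. Put $\tau=\min\{\lfloor t/4\rfloor,\lfloor\epsilon^{-2}\rfloor\}$, and assume that $n\ge12000\,\tau^3/\epsilon^2$. (This holds whenever $\epsilon\ge4n^{-1/8}$.) Suppose that an algorithm returns an $\epsilon$-estimate of the influence of a given node, with probability at least $9/10$, on every $n$-node network with $\bar h\le\sigma$. Then on some such network it makes*

$$\Omega\Big(\min\Big\{n,\ \epsilon^{-1}\sqrt{n\sigma\min\{t,\epsilon^{-2}\}}\Big\}\Big)$$

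*queries in expectation.*

**The construction.** Set

$$W=\lceil2\tau/\epsilon^2\rceil,\qquad K=\tau W,\qquad R=\Big\lfloor\min\Big\{\frac n{5K},\ \sqrt{\frac{n\sigma}{8000K\tau}}\Big\}\Big\rfloor.$$

Then $\tau\ge2$, $W\ge2\tau^2$ and $2\tau^2/\epsilon^2\le K\le3\tau^2/\epsilon^2$. The hypothesis on $n$ ensures that $R\ge1$.

The network has a seed $u$ and $\tau$ layers, each containing $W$ *cells*. A cell has an entry, an exit, and nodes $a_1,\dots,a_R,b_1,\dots,b_R$, so it has at most $4R$ nodes. The edges are as follows.

- In each cell, weight-one edges lead from the entry to every $a_j$, and from every $b_j$ to the exit.
- The seed has an edge of weight $1/W$ to every entry in layer 1.
- Every exit in layer $\ell<\tau$ has an edge of weight $2/W$ to every entry in layer $\ell+1$.
- In each cell, each *bridge* $(a_j,b_j)$ is present independently with probability $\rho$, and has weight one if present.

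This uses at most $5RK\le n$ nodes, and the rest are isolated. Every path has at most $4\tau\le t$ edges, so the horizon plays no role.

A cell is *open* if it has a bridge, which happens with probability $\theta=1-(1-\rho)^R$. We compare

$$\theta_0=\tfrac12\quad\text{with}\quad\theta_1=\tfrac12-\delta,\qquad\text{where }\delta=\frac{2000\,\epsilon}\tau\le\frac1{4\tau}.$$

Let $f(\theta)$ be the mean of $h(\{u\})$ over the choice of bridges.

**Lemma 9.** *For $\theta\le1/2$, we have $f(\theta)\le5R\tau$. Moreover, $f(\theta_0)-f(\theta_1)\ge250\,\epsilon R\tau$.*

*Proof.* Let $z_\ell(\theta)$ be the expected number of infected entries in layer $\ell$, over both the bridges and the cascade. The bridges of a cell are independent of whether its entry is infected. Hence

$$f(\theta)=1+(R+1+R\rho+\theta)\sum_{\ell=1}^\tau z_\ell(\theta).\tag{8}$$

Fix an entry $v$ in layer $\ell$. A *route* to $v$ chooses one cell in each earlier layer. It is *live* if these cells are open and the edges joining $u$, the cells and $v$ are live. The expected number of live routes is $(2\theta)^{\ell-1}/W$. Thus $z_\ell\le1$ when $\theta\le1/2$, which gives the first claim.

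Now let $\theta\in[\theta_1,\theta_0]$, so that $(2\theta)^{\ell-1}\ge(1-\frac1{2\tau})^\tau\ge\frac12$. Condition on a given route being live, and regard the seed as layer 0. A second live route would contain a live detour that leaves the first in some layer $i$, rejoins it in a layer $j\ge i+2$, and avoids it in between.

Detours use only cells and edges off the first route. For given $i$ and $j$, the expected number of live detours is therefore at most

$$(W\theta)^{j-i-1}(2/W)^{j-i}\le2/W.$$

There are at most $\tau^2/2$ pairs $(i,j)$, so a second live route exists with probability at most $\tau^2/W\le1/2$. Summing over the first route, $v$ has *exactly one* live route with probability at least $1/(4W)$.

Russo's formula [7] says that $\theta\frac d{d\theta}\mathbb P[v\text{ is infected}]$ equals the expected number of open cells whose closure alone would make $v$ uninfected. When there is exactly one live route, all $\ell-1$ of its cells have this property. Summing over the $W$ entries and using $\theta\le1/2$, we get $z_\ell'(\theta)\ge(\ell-1)/2$. Therefore

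$$\sum_\ell z_\ell'(\theta)\ge\frac{\tau(\tau-1)}4\ge\frac{\tau^2}8.$$

The factor multiplying the sum in (8) is at least $R$ and increases with $\theta$. So $f(\theta_0)-f(\theta_1)\ge R\delta\tau^2/8=250\,\epsilon R\tau$. $\square$

**Lemma 10.** *Let $\theta\le1/2$. With probability at least $0.98$ over the bridges, we have both $\bar h\le\sigma$ and $|h(\{u\})-f(\theta)|\le80\,\epsilon R\tau$.*

*Proof.* Let $g_\ell$ be $2/W$ times the number of open cells in layer $\ell$. These variables are independent, with $\mathbb Eg_\ell\le1$ and $\mathbb Eg_\ell^2\le1+1/W$. Since $W\ge\tau$, any product of distinct $g_\ell$ has mean at most 1 and $L^2$ norm at most 2.

Fix the bridges. By counting routes, a given entry in layer $\ell$ is infected with probability at most $g_1\cdots g_{\ell-1}/W$. Similarly, the nodes of a cell in layer $\ell$, together with the nodes reachable from its exit by live edges, have expected number at most

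$$X_\ell=4R\Big(1+2\sum_{j=\ell+1}^\tau g_{\ell+1}\cdots g_{j-1}\Big).$$

Empty products are equal to 1.

*Average influence.* We have $\mathbb EX_\ell\le8R\tau$ and $f(\theta)\le5R\tau$. So the seed and the nodes of the cells have total influence at most $40R^2K\tau$ in expectation. With probability at least $0.99$, this total is at most $4000R^2K\tau\le n\sigma/2$. In that case $\bar h\le1+\sigma/2\le\sigma$.

*Concentration.* Changing the bridges of one cell affects the cascade only if its entry is infected. It then affects only that cell and the nodes reachable from its exit. The infection of the entry and the set reachable from the exit depend on disjoint sets of edges. So, for a cell in layer $\ell$, the change in $h(\{u\})$ is at most

$$\frac{g_1\cdots g_{\ell-1}}W\,X_\ell.$$

Expanding $X_\ell$ shows that this has $L^2$ norm at most $16R\tau/W$.

The Efron–Stein inequality [3] bounds the variance of a function of independent inputs by half the sum of the mean squared changes caused by resampling one input. Taking the $K$ cells as inputs,

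$$\operatorname{Var}h(\{u\})\le\frac K2\Big(\frac{16R\tau}W\Big)^2=128R^2\tau^2\cdot\frac\tau W\le64\,\epsilon^2R^2\tau^2.$$

By Chebyshev's inequality, a deviation above $80\,\epsilon R\tau$ has probability at most $0.01$. $\square$

*Proof of Theorem 8.* Suppose that the algorithm makes at most $q$ expected queries on every network with $\bar h\le\sigma$. Stop it after $100q$ queries, and run it on the random network with $\theta\in\{\theta_0,\theta_1\}$.

With probability at least $0.98-0.1-0.01=0.87$, the conclusions of Lemma 10 hold and the algorithm returns an $\epsilon$-estimate before it is stopped. In that case $h(\{u\})\le6R\tau$, so the output is within $86\,\epsilon R\tau$ of $f(\theta)$. By Lemma 9, the output then identifies $\theta$. The two distributions of the algorithm's transcript are therefore at total variation distance at least $0.74$.

Let $\rho_0$ and $\rho_1$ be the corresponding bridge probabilities. For $\theta\le1/2$ we have $d\theta/d\rho=R(1-\rho)^{R-1}\ge R/2$, so $\rho_0-\rho_1\le2\delta/R$. Also $1/(2R)\le\rho_0\le1/2$. Hence the Kullback–Leibler divergence of one bridge indicator satisfies

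$$\mathrm{KL}(\rho_1\,\|\,\rho_0)\le\frac{(\rho_0-\rho_1)^2}{\rho_0(1-\rho_0)}\le\frac{16\delta^2}R.$$

Each node is an endpoint of at most one potential bridge, so a query reveals at most one new indicator. By the chain rule, the divergence between the transcripts is at most $1600q\delta^2/R$. Pinsker's inequality now gives $0.74^2\le800q\delta^2/R$. Thus

$$q=\Omega(R/\delta^2)=\Omega(RK)=\Omega\Big(\min\Big\{n,\ \sqrt{n\sigma K/\tau}\Big\}\Big).$$

Finally, $K/\tau\ge2\tau/\epsilon^2$ and $\tau=\Theta(\min\{t,\epsilon^{-2}\})$. $\square$

## 6. DISCUSSION

Under the hypotheses of Theorem 8, our bounds determine the query complexity up to a constant whenever $\epsilon^{-2}\ge\min\{t,\log n\}$. Otherwise they differ by at most $O(\sqrt{\log n})$. This factor comes from the union bound over states in Lemma 4, and we do not know whether it is necessary. We also make no claim of tightness outside those hypotheses, in particular for very small $\epsilon$ at long horizons.

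All our bounds count link-server queries, as in [13], and one query may return a long list. The complexity when each returned edge is charged separately remains open. We have not evaluated the estimators experimentally.
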